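# Polylogarithmic Overshoot in Every Norm for Noise-Free Identification by Dynamic Regressor Extension without Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regressor extension and mixing procedure with regularization is supplemented with a step that chooses the component of the estimate in the nullspace of the extended regressor. A noise-free regression with $n$ parameters is considered, and ranks are assumed to be computed exactly. For every bounded regressor and every initial estimate, the resulting law, first, makes the tracking error zero outside a time set of prescribed measure, and second, keeps the parameter error, in any norm fixed beforehand, within a factor $O(\ln^{26}n)$ of each of its earlier values. Lower bounds are proved for deterministic laws that learn the identifiable part of the parameters. In the maximum norm the worst-case factor of a law linear in the regressand is at least $\sqrt{n/8}$, and for some norms no law has a factor of smaller order than $\ln n/\ln\ln n$. The constant in the upper bound is very large, so the advantage over linear laws is asymptotic in $n$.

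## 1. Introduction

Much of the recent work on the identification of time-invariant parameters is built on the Dynamic Regressor Extension and Mixing (DREM) procedure [1]. Its main attraction is the quality of transients: every element of the parameter error decreases monotonically. The price is that the estimates do not move until the regressor has been finitely exciting. The same condition is needed by later modifications such as [2]. The gradient law learns from a regressor of any rank, but it controls only a Euclidean norm of the error.

Glushchenko and Lastochkin [3] set the goal of combining the merits of the two laws, and regularized the extended regressor for this purpose. Their main theorem [3, Theorem 1] gives a reduction of the error under semi-finite excitation, provided that the initial error exceeds the a priori bound $\theta_{\max}$ on the parameters and the gain is large enough. Under stronger excitation conditions it gives the ultimate bound $\theta_{\max}$. A small initial error may grow, even from zero.

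Two groups of other results are close to this problem.

The first group deals with rank-deficient excitation. Exponential convergence without persistent excitation is studied in [4]. In [5] the excited subspace is computed online, a least-squares estimate is formed in it, and the prior estimate is kept in its orthogonal complement. In [6] redundant components of the regressor are detected in order to identify the order of a plant. The classical orthogonalized projection algorithm [7] also belongs here. These works do not bound the growth of the largest element of the error relative to its earlier values.

The second group deals with online selection of points from nested convex sets. Orthogonal projections never increase the Euclidean distance to a feasible point, which is known as Fejér monotonicity [8]. In dimension three and higher, norm-one projections onto all subspaces exist only for Euclidean norms [9], and comparison with a Euclidean norm loses up to $\sqrt n$. Nested convex body chasing [10, 11] treats general norms, but it bounds the total path length, and the ratios are polynomial in $n$.

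Thus, it has remained unclear how much of the transient quality of DREM can be retained by a law that learns without finite excitation. In this study the question is answered in terms of the overshoot, that is, the largest factor by which the error can exceed one of its earlier values. For noise-free data and exact rank computation:

- a law is proposed that needs no excitation condition and has overshoot $O(\ln^{26}n)$ in any prescribed norm, including the maximum norm;
- every linear law that learns the identifiable part of the parameters has overshoot at least $\sqrt{n/8}$ in the maximum norm;
- for some norms every deterministic law that learns this part has overshoot of order at least $\ln n/\ln\ln n$.

Hence, for the worst norm, the optimal overshoot is $(\ln n)^{\Theta(1)}$.

*Notation*

The symbol $\|\cdot\|$ denotes a fixed norm on $R^n$, and $\operatorname{dist}$ is the corresponding distance. The Euclidean norm is $\|\cdot\|_2$, and the maximum norm is $\max_i|x_i|$. Signals that coincide almost everywhere are identified.

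**Definition 1.** The regressor $\overline\varphi(t)\in R^n$ is *semi-finitely exciting* (s-FE) with rank $r\ge1$ over $[t_r^+;t_e]$ if the matrix $\int_{t_r^+}^{t_e}\overline\varphi\,\overline\varphi^{\rm T}d\tau$ has rank $r$. It is *finitely exciting* (FE) if $r=n$.

## 2. Problem statement

The regression equation
$$
z(t)=\overline\varphi^{\rm T}(t)\theta,\qquad t\ge t_0, \tag{2.1}
$$
is considered, where $z$ and $\overline\varphi$ are measured and $\theta\in R^n$ is unknown and constant.

**Assumption 1.** The regressor is Lebesgue measurable and bounded, and (2.1) holds without disturbances.

A *law* is a deterministic causal map from the signals and the initial estimate $\hat\theta(t_0)=\theta_0$ to the estimate $\hat\theta(t)$. The parameter error is $\tilde\theta=\hat\theta-\theta$, and the tracking error is $\tilde z=\overline\varphi^{\rm T}\tilde\theta$.

The regression is extended with the Kreisselmeier filter [12]:
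$$
\dot\varphi=-l\varphi+\overline\varphi\,\overline\varphi^{\rm T},\qquad \dot y=-ly+\overline\varphi z,\qquad \varphi(t_0)=0,\quad y(t_0)=0,\quad l>0. \tag{2.2}
$$
Then $y=\varphi\theta$, and $\ker\varphi(t)$ consists of the vectors orthogonal to $\overline\varphi$ almost everywhere on $[t_0;t]$. Therefore
$$
K(t)=\{\vartheta:\ \varphi(t)\vartheta=y(t)\}=\theta+\ker\varphi(t) \tag{2.3}
$$
is exactly the set of parameters that produce the data observed up to time $t$. This affine subspace can only shrink. It changes at most $n$ times, is left-continuous, and satisfies $\overline\varphi(t)\perp\ker\varphi(t)$ for almost all $t$.

**Definition 2.** A law has *overshoot at most* $\kappa$ if, for all $\overline\varphi$, $\theta$ and $\theta_0$,
$$
\|\tilde\theta(t)\|\le\kappa\|\tilde\theta(t')\|\qquad\forall\, t\ge t'\ge t_0. \tag{2.4}
$$

**Definition 3.** A law is *consistent* if $\operatorname{dist}(\hat\theta(t),K(t))\to0$ for every piecewise-constant, eventually periodic regressor whose values over one period span all its earlier values. A law is *linear* if, for a fixed regressor and $\theta_0=0$, the estimate $\hat\theta(t)$ is an affine function of $z(\cdot)$.

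Consistency is a weak requirement, since it concerns only very regular regressors. The gradient and least-squares laws and the laws of [3, 5] are linear. The aim is to obtain a law that learns from every regressor and has a small overshoot.

### 2.1. Dynamic regressor extension and mixing with regularization

Let the columns of $V_2$ form an orthonormal basis of $\ker\varphi$. In [3] the zero eigenvalues of $\varphi$ are replaced with a positive constant. Mixing then gives the regression
$$
\Upsilon=\omega\Theta,\qquad \Theta=\theta-V_2V_2^{\rm T}\theta, \tag{2.5}
$$
with a scalar regressor $\omega$, and the estimate is driven to $\Theta$.

The vector $\Theta(t)$ is the point of $K(t)$ with zero nullspace component. This choice explains the bound $\theta_{\max}$ in [3]. It also makes the overshoot infinite: if $\theta_0=\theta$ and $V_2^{\rm T}\theta\ne0$, the estimate leaves the true value.

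### 2.2. Element-wise monotonicity

The element-wise property of DREM cannot be kept, even up to a factor.

**Proposition 1.** *Let a law satisfy $|\tilde\theta_i(t)|\le\kappa|\tilde\theta_i(t_0)|$ for all $\overline\varphi,\theta,\theta_0,t$ with a finite $\kappa$. Then $\hat\theta_i(t)=\hat\theta_i(t_0)$ as long as the $i$th unit vector is not in the range of $\varphi(t)$. In particular, for $n\ge2$ no consistent law has this property for all $i$.*

Proof of Proposition 1 is given in Appendix.

It is therefore natural to require (2.4) for the largest element of the error or, more generally, for a norm chosen by the designer.

## 3. Main result

### 3.1. Choice of the nullspace component

By (2.3) and (2.5), $K(t)=\Theta(t)+\ker\varphi(t)$, and any point of this set may serve as the target of identification. The point nearest to $\theta_0$ keeps the error within twice its initial value. The difficulty is that (2.4) must hold with respect to all earlier estimates at once. It is resolved by the following statement.

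**Proposition 2.** *Let any norm on $R^n$ and a point $x_0$ be given. Let at most $T$ nonempty closed convex sets $K_1\supset K_2\supset\dots$ arrive one at a time, with $x_{k-1}\notin K_k$. There is a deterministic rule that chooses $x_k\in K_k$ from $x_0,K_1,\dots,K_k$ so that*
$$
\|x_k-x_s\|\le C_T\operatorname{dist}(x_s,K_k)\qquad\forall\,s<k, \tag{3.1}
$$
*where $C_T=6\cdot10^8h^{13}$ and $h=\lceil1000\log_2(2T)\rceil$.*

The rule and the proof of Proposition 2 are given in Appendix.

The rule has one layer for each distance scale. A layer keeps the new point near an average of the earlier points that are still almost feasible at its scale. It also moves this average towards a target supplied by the layer above. The motion is kept nearly straight, so each layer loses only a factor $1+O(1/h)$, and these losses compound over only $O(\ln T)$ layers. Averaging over surviving candidates, with the resulting harmonic sum, is an idea from online algorithms [13].

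### 3.2. Identification law

Put $\Theta_0=\theta_0$, and for $k\ge1$ let
$$
t_k=\inf\{t:\ \Theta_{k-1}\notin K(t)\}. \tag{3.2}
$$
If $t_k$ is finite, let $K_k$ be the value of $K(t)$ immediately after $t_k$. The dimensions of these sets strictly decrease, so there are at most $n$ of them. The point $\Theta_k\in K_k$ is chosen by one of two rules:

- **rule A** is the rule of Proposition 2 with $T=n$ and $x_0=\theta_0$;
- **rule B** is the orthogonal projection of $\Theta_{k-1}$ onto $K_k$.

For a gain $\gamma>0$ the law is
$$
\dot{\hat\theta}(t)=\begin{cases}\gamma(\Theta_k-\Theta_{k-1}), & s_k<t\le s_k+1/\gamma,\\ 0,&\text{otherwise},\end{cases} \tag{3.3}
$$
where $s_1=t_1$ and $s_k=\max\{t_k,\ s_{k-1}+1/\gamma\}$. It is causal, and the estimate moves continuously along the polygon $\Theta_0,\Theta_1,\dots$

**Theorem 1.** *Let Assumption 1 be met and the sets (2.3) be computed exactly. Then, for every norm, every $\theta_0$ and every $\gamma>0$, the law (3.3) has the following properties.*

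1) *With rule A, the overshoot is at most $(C_n+1)^2=O(\ln^{26}n)$.*

2) *With either rule, $\varphi(t_e)\tilde\theta(t)=0$ for all $t_e\ge t_0$ and $t\ge t_e+n/\gamma$. Hence, if the regressor is s-FE with rank $r$ over $[t_r^+;t_e]$, then $r$ independent linear combinations of the parameters are exact from time $t_e+n/\gamma$ on. If it is FE, then $\hat\theta(t)=\theta$ from that time on.*

3) *With either rule, $\tilde z(t)=0$ almost everywhere outside at most $n$ intervals of length $1/\gamma$.*

4) *With rule B, $\|\tilde\theta\|_2$ does not increase. For $t_r^+<t_e$,*
$$
\|\tilde\theta(t_e)\|_2<\|\tilde\theta(t_r^+)\|_2\iff\varphi(t_e)\tilde\theta(t_r^+)\ne0 .
$$
*Moreover, $\|\tilde\theta(t)\|_2\le\|\Pi\tilde\theta(t_r^+)\|_2$ for $t\ge t_e+n/\gamma$, where $\Pi$ is the orthogonal projector onto $\ker\varphi(t_e)$.*

Proof of Theorem 1 is given in Appendix.

**Remark 1.** The main contribution is that statement 1 holds together with statements 2 and 3. Rule B is a continuous-time form of the orthogonalized projection algorithm [7], and statement 4 is elementary. It is included because it replaces premises 2.1 and 2.2 of [3, Theorem 1] with a necessary and sufficient condition. This condition cannot be weakened: if $\varphi(t_e)\tilde\theta(t_r^+)=0$, then $\hat\theta(t_r^+)$ could be the true parameter, and every law with finite overshoot must stay at rest until $t_e$.

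**Remark 2.** With $\theta_0=0$ and $\|\theta\|_2\le\theta_{\max}$, rule B gives $\|\tilde\theta(t)\|_2\le\theta_{\max}$ at all times, without any excitation. For arbitrary $\theta_0$ the ultimate bound $\theta_{\max}$ of [3] is not reproduced. It requires erasing the nullspace component of $\theta_0$, which is incompatible with finite overshoot.

### 3.3. Lower bounds on the overshoot

The next theorem shows that nonlinearity is needed in statement 1, and that the factor there cannot be replaced with a constant.

**Theorem 2.** *Let a consistent law have overshoot at most $\kappa$. There is an absolute constant $c>0$ for which the following holds.*

1) *If the law is linear, $n\ge2$, and the norm is the maximum norm, then $\kappa\ge\sqrt{n/8}$.*

2) *Let the coordinates be split into blocks of size $\lfloor\sqrt n\rfloor$ (the last block may be smaller), and let the norm be the sum of the maximum norms of the blocks. Then $\kappa\ge c\ln n/\ln\ln n$ for all large $n$.*

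3) *If the norm is the maximum norm, then $\kappa\ge c\ln\ln n/\ln\ln\ln n$ for all large $n$.*

Proof of Theorem 2 is given in Appendix.

Statement 1 rests on the classical use of Hadamard matrices to construct subspaces with only large projections [14]. Its order is attained by the orthogonal projection, whose overshoot in the maximum norm is at most $\sqrt n$.

**Remark 3.** No attempt was made to optimize $C_T$, and the bound for rule A is below $\sqrt n$ only for extremely large $n$. Theorems 1 and 2 determine the type of growth of the optimal overshoot. They do not give a practical tuning rule.

## 4. Mathematical modelling

The following example is solved in closed form, and no numerical simulation is used. Let $n=q^2+1$ with $q\ge2$, and let
$$
\overline\varphi=[q,\,1,\dots,1]^{\rm T},\qquad\theta=[1,\,-1,\dots,-1]^{\rm T},\qquad\theta_0=0 .
$$
The regressor is s-FE with rank one, and every element of the initial error has modulus one.

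The basic DREM law does not move, since $\det\varphi\equiv0$. The gradient law with a scalar gain and the law of [3] converge to the orthogonal projection of $\theta_0$ onto $K_1$. Rule A makes one step, to the point of $K_1$ nearest to $\theta_0$ in the maximum norm.

| Law | Final $\max_i\lvert\tilde\theta_i\rvert$ | Value for $n=101$ | Final $\tilde z$ |
|---|---|---|---|
| DREM [1] | $1$ | $1$ | $q^2-q$ |
| Gradient law, law of [3] | $(q+1)/2$ | $5.5$ | $0$ |
| Law (3.3) with rule A | $2q/(q+1)$ | $1.82$ | $0$ |

Thus, the known laws either do not learn in this example or increase the largest error by about $\sqrt n/2$. The proposed law increases it by a factor less than two.

## 5. Conclusion

A rule for choosing the nullspace component of the estimate was added to the regularized DREM procedure. For noise-free data and exactly computed ranks, the resulting law identifies all identifiable combinations of the parameters with a prescribed delay, and its overshoot is polylogarithmic in any prescribed norm. Consistent linear laws cannot achieve this in the maximum norm. For the worst norm, no consistent law has less than polylogarithmic overshoot.

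The following problems remain open:

- closing the gap between the upper and lower bounds for the maximum norm;
- reducing the exponent and the constant in (3.1) to practical values;
- extending Theorem 1 to regressions with disturbances.

## Appendix

### Proof of Proposition 1

If the $i$th unit vector is not in the range of $\varphi(t)$, then $\ker\varphi(t)$ contains a vector with a nonzero $i$th element. So there is $\vartheta\in K(t)$ with $\vartheta_i=\hat\theta_i(t_0)$. It produces the same data up to time $t$, and the assumed inequality for $\vartheta$ gives $\hat\theta_i(t)=\vartheta_i$. If this holds for all $i$, then for $\overline\varphi=[1,\dots,1]^{\rm T}$ the estimate never moves, and the law is not consistent. ∎

### Proof of Proposition 2

Put
$$
U=100h^3,\qquad R=hU^3,\qquad \nu=h/U,\qquad \eta(N)=100\log_2(2N)/U .
$$
Then $\eta(N)\le0.1h/U$ for $N\le T$, and $\eta(N')\le\eta(N)-100/U$ for $N'\le N/2$. The function $d_k(x)=\operatorname{dist}(x,K_k)$ is convex in $x$ and nondecreasing in $k$. Also $d_k(x_s)>0$ for $s<k$.

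**1. Layers and commands.** For $j\in\mathbb Z$, an index $s<k$ is *$j$-alive* at step $k$ if $d_k(x_s)\le R^j$. Step $k$ is *$j$-regular* if some index is $j$-alive.

Layer $j$ acts at $j$-regular steps, under a *command* $(p,S)$ from layer $j+1$, where $p$ is a point and $S$ is a length. If the step is also $(j-1)$-regular, layer $j$ commands layer $j-1$. Otherwise it chooses $x_k$ itself, which is called a *jump*. A command stays in force for consecutive steps, all regular for the layer that receives it.

Whenever layer $j$ is discussed, lengths are measured in units of $R^j$, and "alive" means $j$-alive. For a command in force at steps $c+1,\dots,k$, the layer reports positive numbers $\sigma_c=1,\sigma_{c+1},\dots,\sigma_k$. It will be proved that at every $j$-regular step
$$
S\ge RU/2,\qquad\|x_c-p\|\le S,\qquad d_k(p)\le\nu S, \tag{A.1}
$$
$$
\|x_k-x_s\|\le6U\quad\text{for every alive }s, \tag{A.2}
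$$
$$
0\le\sigma_{k-1}-\sigma_k\le2/R, \tag{A.3}
$$
$$
\|x_k-p-\sigma_k(x_c-p)\|\le(1-\sigma_k)\big(d_k(p)+\eta(k-c)S\big)+10U. \tag{A.4}
$$
Choosing $j$ with $R^{j-1}<d_k(x_s)\le R^j$ in (A.2) then gives (3.1), because $6UR=C_T$.

**2. Operation of a layer.** The steps of the layer are divided into *rounds*. A round that begins with step $a+1$ has the *start* $a$, the set $O$ of indices alive at step $a+1$, and a number $D$. A new round begins at a regular step $a+1$ in the first of the following cases that applies:

(i) $a=0$, or step $a$ is not regular. Then $D=5U$.

(ii) The current round is moving (see below), and the command it served is no longer in force. Then $D=5U$.

(iii) No index of the current set $O$ is alive. Then $D$ is replaced with $\max\{(1-\frac1{4h})D,\ U/h\}$.

A round is *moving* if $D=U/h$, and *holding* otherwise. In a holding round $\alpha=0$ and all $\sigma_s=1$. In a moving round $\alpha=U/S$, and the numbers $\sigma_s$ for $s\in O\cup\{a\}$ are inherited from the preceding round. In both cases put
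$$
\sigma_*=(1-\alpha)\sigma_a,\qquad\beta_s=1-\sigma_*/\sigma_s,\qquad\xi_s=(1-\beta_s)x_s+\beta_sp .
$$
In a holding round $\xi_s=x_s$, so the incoming command is ignored.

The indices $a,a+1,\dots$ are divided into consecutive *groups*, the first of which is opened by $a$. Let $g$ be the first index of the open group. If $\|\xi_k-\xi_g\|>D/4$, this group is closed and $k$ opens a new one. Otherwise $k$ joins it.

Let $\operatorname{un}_k(A)$ be the uniform distribution on the indices of $A$ that are alive at step $k$. Put
$$
w_k=\operatorname{un}_k(O)+\frac1h\sum_G\big(\operatorname{un}_k(G)-\operatorname{un}_k(O)\big),\qquad Q_k=\sum_sw_k(s)\xi_s,\qquad\bar\beta_k=\sum_sw_k(s)\beta_s .
$$
The sum is over the closed groups that contain an alive index. At a jump it also includes the open group, if that contains an alive index.

At a jump, $x_k$ is a point of $K_k$ nearest to $Q_k$ (ties are broken by a fixed rule), and $\sigma_k=\sigma_*$.

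At any other step the layer issues the new command $(Q_k,S_k)$ in any of these cases:

- $k$ is the first step of the round;
- step $k-1$ was a jump or closed a group;
- $\|w_k-w_{k'}\|_1>1/(3U)$, where $k'$ is the first step of the running command.

Otherwise it keeps the running command. Here $S_k=6U$ in a holding round, and $S_k=(1+4/h)\bar\beta_kS$ in a moving one. If the running command began with step $c'+1$ and layer $j-1$ reports $\sigma'_k$, then
$$
\sigma_k=\sigma_*+\sigma'_k(\sigma_{c'}-\sigma_*).
$$

The rule is well defined. At a given step every sufficiently high layer is in its first round, with $O=\{0\}$, no jumps and no closed groups. Its command is $(x_0,6U)$, whatever the higher layers do. So only finitely many layers have to be computed.

**3. Induction.** Together with (A.1)–(A.4), the following properties of a round are proved.

(P1) The points $\xi_s$, $s\in O\cup\{a\}$, have diameter at most $D$.

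(P2) All $\xi_s$ of the round lie within $4h$ of the convex hull of these points. Hence all of them together have diameter at most $D+8h\le1.1D$.

(P3) The round has at most $h/50$ groups. In particular, $w_k$ is a probability distribution.

Induction on $k$ is used. At step $k$, (A.1) is first established downwards through the layers (part 4). The remaining claims are then established upwards, starting from the layer that jumps (parts 5–8).

Two consequences are used repeatedly in a moving round. First, (A.1) and (A.4) give $\|x_s-p\|\le S+10U$ for every $s\ge c$ already treated. The indices of $O$ either belong to the preceding moving round or, in the first moving round, give points within $U/h$ of $x_a$. Hence
$$
\|x_s-p\|\le(1+1/h)S. \tag{A.5}
$$

Second, $\sigma_s$ is nonincreasing and falls by at most the factor $1-\alpha$ in a round. So $\beta_s$ is nonincreasing, with $\alpha\le\beta_s\le2\alpha$ on $O$ and $0\le\beta_s\le\alpha$ for $s\ge a$. By (P3), $w_k$ has weight at least $0.98$ on $O$. Therefore
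$$
\max\{\beta_{k-1},\,0.98\alpha\}\le\bar\beta_k\le2\alpha,\qquad d_k(Q_k)\le1+\bar\beta_kd_k(p). \tag{A.6}
$$
The last inequality follows from convexity of $d_k$. It also holds in a holding round, where $\bar\beta_k=0$.

**4. The issued commands satisfy (A.1).** Let $(Q_{k'},S_{k'})$ be in force at step $k$. Since $\|w_k-w_{k'}\|_1\le1/(3U)$ and $1.1D\le5.5U$,
$$
\|Q_k-Q_{k'}\|\le1,\qquad|\bar\beta_k-\bar\beta_{k'}|S\le1,\qquad d_k(Q_{k'})\le2+\bar\beta_kd_k(p). \tag{A.7}
$$
In both kinds of round $S_{k'}\ge0.98U$, which is $0.98RU$ in the units of layer $j-1$.

In a holding round, $\|x_{k'-1}-Q_{k'}\|\le1.1D\le S_{k'}$ and $d_k(Q_{k'})\le2\le\nu S_{k'}$.

In a moving round, (A.5)–(A.7) give
$$
\|x_{k'-1}-Q_{k'}\|\le(1+1/h)\beta_{k'-1}S+1.1U/h\le S_{k'},
$$
$$
d_k(Q_{k'})\le3+\nu\bar\beta_{k'}S\le\nu S_{k'} .
$$
The last step uses $\nu(4/h)\cdot0.98U\ge3$.

**5. Representation of the trajectory.** When $m$ alive indices are reduced to $m-1\ge1$, their uniform distribution changes by $2/m$ in the $\ell_1$ norm. So $\operatorname{un}_k(O)$ has total variation at most $2\ln T$ in a round. By (P3), the weights $w_k$, taken without the open group, have total variation at most
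$$
2\ln T+(2\ln T+4)/50\le h/500 .
$$
Consequently, a stretch of a round without jumps contains at most $3Uh/500+h/50+1\le hU/100$ commands.

Consider a step $u$ of a command $(Q_{c'+1},S')$ that began with step $c'+1$. By (A.4) for layer $j-1$ and (A.7),
$$
x_u=\sigma'_ux_{c'}+(1-\sigma'_u)v+\Delta,\qquad\|\Delta\|\le10U/R,\qquad\|v-Q_u\|\le e_u,
$$
where
$$
e_u=3+\bar\beta_ud_u(p)+\eta(u-c')S'. \tag{A.8}
$$
At a jump the same holds with $\sigma'_u=0$, $\Delta=0$ and $e_u=1+\bar\beta_ud_u(p)$. In all cases $e_u\le3+2h+0.6h\le3h-1$.

Let $b<k$ be an index such that a command or a jump of the round begins with step $b+1$. Compose these relations from $b$ to $k$. A jump erases all earlier terms $\Delta$, so at most $hU/100$ of them remain. Therefore, for some $\lambda\in[0;1]$,
$$
x_k=\lambda x_b+(1-\lambda)v+\Delta,\qquad\sigma_k=\lambda\sigma_b+(1-\lambda)\sigma_*,\qquad\|\Delta\|\le\frac1{10U}. \tag{A.9}
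$$
Here $v$ is in the convex hull of the balls with centers $Q_u$ and radii $e_u$, $b<u\le k$.

Since $\xi_s-p=(\sigma_*/\sigma_s)(x_s-p)$, putting $\lambda'=\lambda\sigma_b/\sigma_k\in[0;1]$ gives
$$
\xi_k=\lambda'\xi_b+(1-\lambda')v+\frac{\sigma_*}{\sigma_k}\Delta,\qquad\frac1{\sigma_k}=\frac{\lambda'}{\sigma_b}+\frac{1-\lambda'}{\sigma_*}. \tag{A.10}
$$
The first index of any group may be taken as $b$.

**6. Proof of (P2) and (P3).** Each $Q_u$ lies within $4h/50$ of the convex hull in (P2). So (A.10) with $b=a$ places $\xi_k$ within $4h/50+3h\le4h$ of it.

Let $A_u$ be the mean of the $\xi_s$ under $\operatorname{un}_u(O)$, and put $A_a=A_{a+1}$. The total variation of $A_u$ is at most $D\ln T$, and $\|Q_u-A_u\|\le1.1D/50$.

Let $g_1=a<g_2<\dots$ be the first indices of the groups. Let $v_i$ be the variation of $A_u$ on $[g_i;g_{i+1}]$, and let $\ell_i=\|\xi_{g_i}-A_{g_i}\|$. By (A.10), $\xi_{g_{i+1}}$ is within $v_i+D/32$ of $\lambda'\xi_{g_i}+(1-\lambda')A_{g_i}$. Hence
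$$
D/4<(1-\lambda')\ell_i+v_i+D/32,\qquad\ell_{i+1}\le\lambda'\ell_i+2v_i+D/32 .
$$
These give $3D/16<\ell_i-\ell_{i+1}+3v_i$. Summing and using $\ell_1\le D$ shows that there are at most $7+16\ln T\le h/50$ groups.

**7. Proof of (A.3) and (A.4).** Inequality (A.3) follows from the definition of $\sigma_k$ and $\alpha\le2/R$.

The steps of one incoming command consist of some holding steps followed by moving steps. An uninterrupted sequence of holding rounds has at most $4h\ln(5h)+1$ rounds. By (P2), all its points lie within $4h(4h\ln(5h)+1)\le U/2$ of a convex set of diameter at most $5U$. So $\|x_k-x_c\|\le6U$ at holding steps, where $\sigma_k=1$. This proves (A.4) for them.

Now let $k$ be a moving step, and let $a_1<\dots<a_q$ be the starts of the moving rounds of the command up to step $k$. Then $\|x_{a_1}-x_c\|\le6U$. Put $N=k-c$, $\tau_s=1/\sigma_s$, $\tau_*=1/\sigma_*$ and
$$
H=d_k(p)+\big(\eta(N)-50/U\big)S,
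$$
$$
X_s=\|\tau_s(x_s-p)-(x_{a_1}-p)\|-(\tau_s-1)H .
$$
On the set $O\cup\{a_1\}$ of the first moving round, $X_s\le U/h$.

*Errors of the lower layer.* At most one issued command occupies more than $N/2$ of the steps $c+1,\dots,k$. Call it exceptional. At a step $u$ of any other issued command, $S'\le(1+5/h)\bar\beta_uS$ by (A.7), and $\eta(u-c')\le\eta(N)-100/U$. Hence
$$
e_u-\bar\beta_uH\le3+\bar\beta_uS\Big(\frac{5\eta(N)}h-\frac{50}U\Big)\le3-0.98\cdot49.5<0 .
$$
At a jump $e_u\le\bar\beta_uH$ as well, since $\eta(N)\ge100/U$. Thus $e_u-\bar\beta_uH\le E$, where $E=3h$ in the round that contains the exceptional command and $E=0$ in the other rounds.

*Growth of $X_s$ in one round.* We have
$$
\tau_*(Q_u-p)=\sum_sw_u(s)\tau_s(x_s-p),\qquad\sum_sw_u(s)\tau_s=\tau_*(1-\bar\beta_u).
$$
So every $v$ with $\|v-Q_u\|\le e_u$ satisfies
$$
\|\tau_*(v-p)-(x_{a_1}-p)\|-(\tau_*-1)H\le\sum_sw_u(s)X_s+\tau_*E .
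$$
Let $X^-$ be the maximum of $X_s$ over $O\cup\{a\}$. Let $X^+$ be the maximum over these indices and the indices of the round up to $k$. Since $w_u$ has weight at least $1/2$ on $O$, (A.10) with $b=a$ gives
$$
X^+\le\tfrac12(X^-+X^+)+\tau_*\Big(E+\frac1{10U}\Big).
$$
Thus the maximum grows by at most $2\tau_*(E+\frac1{10U})$ in a round. Since $\tau_*\le2\tau_a$, summation over the rounds yields
$$
X_k\le\frac Uh+12h\tau_k+\frac2{5U}\sum_{i=1}^q\tau_{a_i}. \tag{A.11}
$$

*Progress in two rounds.* Let $\lambda_i$ be the coefficient in (A.9) for the whole of round $i<q$. In that round $\|v-x_{a_i}\|\le3h+1.1U/h+(1+1/h)U\le2U$. So
$$
\|x_{a_{i+1}}-x_{a_i}\|\le2U(1-\lambda_i)+\frac1{10U},\qquad\sigma_{a_{i+1}}=\sigma_{a_i}\big(1-\alpha(1-\lambda_i)\big).
$$
Round $i$ ended by case (iii), so $a_i$ is not alive at step $a_{i+1}+1$. For $i\le q-2$ this implies $\|x_{a_{i+2}}-x_{a_i}\|>1$. Hence $2-\lambda_i-\lambda_{i+1}\ge1/(4U)$, and
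$$
\tau_{a_{i+2}}\ge\Big(1+\frac1{4S}\Big)\tau_{a_i}.
$$
Telescoping gives $\sum_i\tau_{a_i}\le8S(\tau_k-1)+2\tau_k$. Then (A.11) becomes $X_k\le U\tau_k+4S(\tau_k-1)/U$. After multiplication by $\sigma_k$,
$$
\|x_k-p-\sigma_k(x_{a_1}-p)\|\le(1-\sigma_k)(H+4S/U)+U .
$$
Replacing $x_{a_1}$ with $x_c$ costs at most $6U$, and (A.4) follows.

**8. Proof of (A.2) and (P1).** Every alive index lies in $O\cup\{a,\dots,k\}$. In a holding round the corresponding points $x_s$ have diameter at most $1.1D\le6U$. In a moving round $\|x_s-\xi_s\|\le2.01U$ by (A.5), so their diameter is at most $5U$. This proves (A.2), and also (P1) for a next round that begins by case (ii). In case (i) we have $O=\{a\}$, and (P1) is trivial.

For case (iii), it is shown first that
$$
\|\xi_k-\xi_s\|\le\Big(1-\frac1{4h}\Big)D\quad\text{if }a\le s<k\text{ and }s\text{ is alive at step }k. \tag{A.12}
$$
If $s$ and $k$ are in one group, the distance is at most $D/2$. Otherwise let $g\le k$ be the first index after the group of $s$.

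For $g<u\le k$ this group has weight $1/h$ in $w_u$. The same is true for $u=g$ if step $g$ is a jump. For all these $u$,
$$
\|Q_u-\xi_s\|\le(1-1/h)(D+8h)+\frac D{2h}\le D-\frac D{2h}+8h .
$$
So, if step $g$ is a jump, $\|\xi_g-\xi_s\|\le D-D/(2h)+11h$.

If step $g$ is not a jump, it is $(j-1)$-regular. Apply (A.2) for layer $j-1$ at steps $g$ and $g-1$ to an index that is $(j-1)$-alive at step $g$. (If that index is $g-1$, one application suffices.) This gives $\|x_g-x_{g-1}\|\le12U/R$. By (A.3) for layer $j-1$, $\sigma_{g-1}-\sigma_g\le2\alpha\sigma_a/R$. With (A.5) this yields $\|\xi_g-\xi_{g-1}\|\le15U/R\le1$, and so $\|\xi_g-\xi_s\|\le D/2+1$.

In both cases (A.10) with $b=g$ gives $\|\xi_k-\xi_s\|\le D-D/(2h)+12h$. Since $D\ge100h^2$, (A.12) follows.

Suppose the next round begins with step $b+1$ by case (iii). Its set $O\cup\{b\}$ lies in $(a;b]$, and for any two indices of this set the smaller is alive at the larger. So (A.12) applies to every pair. The new points $\xi_s$ are obtained from the old ones by a homothety with ratio at most one. This proves (P1) and completes the induction. ∎

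### Proof of Theorem 1

**1.** Let $v=\Theta_k+\lambda(\Theta_{k-1}-\Theta_k)$, $\lambda\in[0;1]$, be a point of the polygon. Since $K_k$ is affine and contains $\Theta_k$,
$$
\operatorname{dist}(v,K_k)=\lambda\operatorname{dist}(\Theta_{k-1},K_k).
$$
As $\theta\in K_k$, (3.1) gives $\|v-\Theta_k\|\le C_n\|v-\theta\|$. Hence $\|\Theta_k-\theta\|\le(C_n+1)\|v-\theta\|$.

By (3.1) again, $\|\Theta_i-\theta\|\le(C_n+1)\|\Theta_k-\theta\|$ for $i\ge k$. Every later estimate is a convex combination of $v$ and these $\Theta_i$, which proves (2.4).

**2.** Let $k$ be the number of instants $t_i<t_e$. Then $\Theta_i\in K(t_e)$ for all $i\ge k$. If $k\ge1$, the vertex $\Theta_k$ is reached at time $s_k+1/\gamma\le t_k+k/\gamma\le t_e+n/\gamma$. After that the estimate stays in $K(t_e)$. It remains to note that the range of $\varphi(t_e)$ contains the range of the matrix in Definition 1.

**3.** Let $t$ lie in none of the intervals $(s_k;s_k+1/\gamma]$. By induction on $k$, every segment with $t_k<t$ has been completed, and the other segments have not begun. So $\hat\theta(t)\in K(t)$. Since $\overline\varphi(t)\perp\ker\varphi(t)$ almost everywhere, $\tilde z(t)=0$ for almost all such $t$.

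**4.** On segment $k$, $\tilde\theta=(\Theta_k-\theta)+\lambda(\Theta_{k-1}-\Theta_k)$. The two terms are orthogonal, $\Theta_{k-1}\ne\Theta_k$, and $\lambda$ decreases. So $\|\tilde\theta\|_2$ strictly decreases whenever the estimate moves.

If the estimate is at rest on $(t_r^+;t_e)$, then part 3 and left-continuity give $\hat\theta(t_r^+)\in K(t_e)$. Conversely, let $\hat\theta(t_r^+)\in K(t_e)$. Monotonicity, applied with this point as the parameter, shows that the estimate is at rest on this interval. This proves the equivalence.

For $k$ as in part 2, the increments $\Theta_i-\Theta_{i-1}$, $i\le k$, are orthogonal to $\ker\varphi(t_e)$, while $\Theta_k-\theta$ belongs to it. So $\Theta_k-\theta=\Pi\tilde\theta(t_r^+)$, and the last claim follows from monotonicity. ∎

### Proof of Theorem 2

**Statement 1.** Let $m\ge2$ be the power of two with $n/2<m\le n$. Let $H$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric, has entries $\pm1$, and satisfies $H^2=mI$ and $\operatorname{tr}H=0$. The subspace $\mathcal N=\{(v,0):Hv=\sqrt m\,v\}$ has dimension $m/2$.

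Let the regressor cycle through a basis of $\mathcal N^\perp$, and let $\theta_0=0$. By linearity and (2.4), $\tilde\theta(t)=-M(t)\theta$ with $\|M(t)\|\le\kappa$. A parameter $\theta\in\mathcal N$ gives zero data, so $M(t)\theta=\theta$ on $\mathcal N$. By consistency, any limit point of $M(t)$ is a projection onto $\mathcal N$.

The leading $m\times m$ block $M$ of this projection satisfies $\operatorname{tr}M=m/2$ and $M(H+\sqrt mI)=H+\sqrt mI$. Taking traces,
$$
m\sqrt m/2=\operatorname{tr}(MH)\le\sum_{i,j}|M_{ij}|\le m\kappa .
$$
Thus $\kappa\ge\sqrt m/2\ge\sqrt{n/8}$.

**Statements 2 and 3.** Let $X_m$ be the space of $m$ blocks of $m$ coordinates, normed by the sum of the block maxima. For an integer $C\ge2$ put
$$
M=32C^2,\qquad L=2C,\qquad T=M^L .
$$
It is shown below that $\kappa>C-2$ whenever the parameter space contains $X_m$ isometrically with $m\ge T(T+1)$. Since $\ln T=O(C\ln C)$, this gives $\kappa\ge c'\ln m/\ln\ln m$ for large $m$.

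Statement 2 then follows with $m=\lfloor\sqrt n\rfloor$. The norm of $X_m$ is the maximum of $(2m)^m$ linear functionals, so $X_m$ embeds isometrically in the maximum norm when $(2m)^m\le n$. This gives statement 3.

Suppose that $\kappa\le C-2$, and take $\theta_0=x_0=0$.

*Construction of the data.* For $j=0,\dots,L$, split $\{1,\dots,T\}$ into consecutive *windows* of level $j$ and length $M^j$. For a window $I=\{a_I+1,\dots,b_I\}$ of level $j$, put $\rho_I=(4C)^j$. There are at most $2T$ windows. Give each window its own block, and give each $k\in I$ its own cell of $T+1$ coordinates in that block.

At stage $k$ the points $x_0,\dots,x_{k-1}$ are known. For every $I\ni k$, choose a functional $f_{I,k}$ that is supported on the cell $(I,k)$, has unit $\ell_1$ norm, and vanishes on these at most $T$ points. Choose a sign vector $v_{I,k}$ on the same cell with $f_{I,k}(v_{I,k})=1$. Put
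$$
y_{I,k}=x_{a_I}+\rho_I\sum_{k'\in I,\ k'\le k}v_{I,k'},
$$
$$
K_k=\operatorname{aff}\{y_{I,k}:I\ni k\}+\operatorname{span}\{\text{coordinates of the cells }(I',k'),\ k'>k\}.
$$
Then $\|y_{I,k}-x_{a_I}\|=\rho_I$. For $k\ge2$ we have $K_k\subset K_{k-1}$, because $x_{k-1}\in K_{k-1}$ by the choice made next.

Let the regressor cycle through a basis of the orthogonal complement of the direction of $K_k$, with $z$ generated by any point of $K_k$. This agrees with all earlier data. By consistency, the estimate eventually comes within $1/(\kappa+1)$ of $K_k$. End the stage at such an instant, and let $x_k\in K_k$ be a point nearest to the estimate.

Applying (2.4) with the parameter $y_{W,b_W}$ gives, for every window $W$,
$$
\|x_{b_W}-x_{a_W}\|\le(\kappa+1)\rho_W+1\le C\rho_W. \tag{A.13}
$$

*Path weights.* Up to coordinates of later cells, $x_k=\sum_{I\ni k}w_{I,k}y_{I,k}$ with real weights whose sum is one. For each $I\ni k$, draw an edge of weight $w_{I,k}$ from $k$ to $a_I$. Let $\pi_b(k)$ be the sum, over all paths from $b$ to $k$, of the products of the weights, with $\pi_b(b)=1$. Induction on $b$ gives
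$$
f_{I,k}(x_b)=\rho_I\sum_{k'\in I,\ k\le k'\le b}\pi_b(k')w_{I,k'}. \tag{A.14}
$$
Define
$$
\mu(W,I)=\max_{k\in W\cap I}\frac{|f_{I,k}(x_{b_W})|}{\rho_I},\qquad\Lambda(W)=\sum_I\rho_I\,\mu(W,I),
$$
where $\mu(W,I)=0$ for disjoint windows. The functionals used here vanish at $x_{a_W}$, and different $I$ use different blocks. So (A.13) implies
$$
\Lambda(W)\le C\rho_W. \tag{A.15}
$$

Any two windows are nested or disjoint, so a path can enter a window $W'$ only at $b_{W'}$. Hence, for $W'\subset W$ and $k\in W'$,
$$
\pi_{b_W}(k)=\pi_{b_W}(b_{W'})\,\pi_{b_{W'}}(k),\qquad\mu(W,W')=|\pi_{b_W}(b_{W'})|\,\mu(W',W'). \tag{A.16}
$$

*Every window satisfies $\mu(W,W)\ge1/2$.* By (A.15), $\sum_{I\supsetneq W}\mu(W,I)\le1/4$. At level zero the claim follows because the weights sum to one.

Let the claim hold for the $M$ windows $W_i\subset W$ of the preceding level, and put $\pi_i=\pi_{b_W}(b_{W_i})$. By (A.15) and (A.16), $\sum_i|\pi_i|\le8C^2$. So $|\pi_i|\le1/4$ for some $i$.

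Stop every path from $b_W$ when it first reaches an index not greater than $b_{W_i}$. The total weight of the stopped paths is one. Each of them ends either at $b_{W_i}$ or with an edge of a window $I\supseteq W$. Thus
$$
1=\pi_i+\sum_{I\supseteq W}\ \sum_{k\in W,\ k>b_{W_i}}\pi_{b_W}(k)w_{I,k}\le\frac14+\mu(W,W)+\frac14 .
$$

*Contradiction.* Let $W^*=\{1,\dots,T\}$, and fix a level $j$. Split the sums (A.14) with $b=T$ over the windows $W$ of this level. By (A.15), (A.16) and the claim just proved,
$$
\Lambda(W^*)\le\sum_W|\pi_T(b_W)|\,\Lambda(W)\le C\sum_W\rho_W|\pi_T(b_W)|\le2C\sum_W\rho_W\,\mu(W^*,W).
$$
Summation over $j=0,\dots,L$ gives $(L+1)\Lambda(W^*)\le2C\Lambda(W^*)$. Since $\Lambda(W^*)>0$ and $L=2C$, this is impossible. ∎
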